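\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fallfac}[2]{{#1}^{\underline{#2}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Two squares suffice for binary polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sum-of-Squares (SoS)/Lasserre hierarchy solves every unconstrained binary polynomial optimization problem of degree $r$ in $n$ variables at level $\lceil \frac{n+r-1}{2}\rceil$. We ask how many squares a certificate at this level needs. The known arguments give exponentially many. We prove that two are always enough: a polynomial of degree $r$ that is nonnegative on $\set{0,1}^n$ agrees there with $p_1^2+p_2^2$, where $p_1$ and $p_2$ have degree at most $\lceil \frac{n+r-1}{2}\rceil$. The same holds for the absolute value of any polynomial of degree~$r$. For odd $n$ and even $r$ with $2\le r<n$ the degree is optimal, by a result of Kurpisz, Lepp\"anen and Mastrolilli.

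We also give lower bounds. A single square can require degree $n$. A sum of squares of linear polynomials can require degree about $n/3$ when written with two squares, and degree $\Omega(n/K)$ when written with $K$ squares.
\end{abstract}

\section{Introduction}

An unconstrained \emph{binary polynomial optimization problem} (BPOP) asks for the minimum of a real polynomial $f$ over $\set{0,1}^n$. A lower bound $\lambda$ on this minimum can be certified by an identity
\begin{equation}\label{eq:certificate}
f(x)-\lambda=p_1(x)^2+\dots+p_K(x)^2\qquad\forall x\in\set{0,1}^n.
\end{equation}
Level $t$ of the Sum-of-Squares (SoS)/Lasserre hierarchy~\cite{Lasserre01,Parrilo00} is a semidefinite program that finds the best such identity with all $p_k$ of degree at most $t$. A certificate therefore has two parameters: its degree $t$, and the number $K$ of squares, which corresponds to the rank of the semidefinite solution.

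The degree is well understood. Grigoriev~\cite{Grigoriev01} and Laurent~\cite{Laurent03} showed that about $n/2$ levels can be necessary for quadratic problems, and Laurent conjectured that $\lceil n/2\rceil$ levels always solve \textsc{MaxCut}. Fawzi, Saunderson and Parrilo~\cite{FSP16} proved this by means of chordal completions. Sakaue, Takeda, Kim and Ito~\cite{STKI17} extended the method and showed that level $\lceil \frac{n+r-1}{2}\rceil$ is exact for every $f$ of degree $r$. Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM16} then proved that this level cannot be lowered when $n=2m+1$ and $r=2d$ with $1\le d\le m$. Their examples are the polynomials
\begin{equation}\label{eq:fd}
f_d(x)=\fallfac{(\|x\|_1-m+d-1)}{2d},
\end{equation}
where $\fallfac{a}{e}=a(a-1)\cdots(a-e+1)$. Related work treats certificates with multipliers~\cite{BGP16}, symmetric quadratic functions~\cite{KPW21,LPWY16}, and the error of the hierarchy before it becomes exact~\cite{SL23}.

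The number of squares does not seem to have been considered in this setting. The constructions of~\cite{FSP16,STKI17} decompose a matrix of exponential size, and in general they return exponentially many squares. The rank bound of Barvinok~\cite{Barvinok95} and Pataki~\cite{Pataki98}, applied to the $2^n$ equations~\eqref{eq:certificate}, gives $K<2^{(n+1)/2}$. There is also a general theory of \emph{Pythagoras numbers}, which bound the number of squares for all sums of squares of a given degree (see~\cite{BSSV22,CLR95}). As we will see, any bound of that kind is exponential at levels near $n/2$.

On the other hand, the extremal examples~\eqref{eq:fd} are essentially univariate, and a polynomial that is nonnegative on the real line is a sum of two squares. On the circle the same fact is the Fej\'er--Riesz theorem. Moreover, writing $f_d$ as a sum of two squares at its exact level turns out to be a system with exactly as many equations as unknowns (see Section~\ref{sect:proof_main}). This suggests the following question: \emph{at the level where the hierarchy is guaranteed to be exact, do two squares suffice for every polynomial, symmetric or not?}

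\paragraph*{Our Results.}
Our first result answers this question positively. If $f$ has degree $r$ and is nonnegative on $\set{0,1}^n$, then $f=|p|^2$ on $\set{0,1}^n$ for a single complex polynomial $p$ of degree at most $\lceil \frac{n+r-1}{2}\rceil$ (Theorem~\ref{thm:main}). This is a Fej\'er--Riesz theorem for the hypercube. It reduces the number of squares in~\cite{FSP16,STKI17} from exponential to two, with no loss in the degree. In particular, the maximum cut of every weighted graph has a certificate consisting of two squares of degree at most $\lceil n/2\rceil$. When $f$ changes sign, we obtain the same representation for $|f|$. The function $|f|$ can have degree $n$, so this is not covered by~\cite{FSP16,STKI17} with any number of squares.

The proof is short and uses neither chordal graphs nor convex duality. From $f$ we build a unitary matrix, and we read off $p$ from a vector with entries of modulus one whose image under that matrix also has entries of modulus one. Idel and Wolf~\cite{IW15} deduced the existence of such vectors from a theorem in symplectic topology~\cite{BEP04,Cho04}. This step is not constructive.

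Our second result (Theorem~\ref{thm:lower}) shows the limits of the first. One square is not enough at any level below $n$, even for linear $f$. Two squares are not enough at levels up to $(n-2)/3$, even for quadratic polynomials that have a certificate at level one. More generally, for fixed $d$, a polynomial with a certificate at level $d$ can need $\Omega((n/t)^d)$ squares at level $t\ge d$. Finally, without a bound on the degree of $f$, a certificate at level $t\ge n/2$ can need $2^{\Omega(n-t)}$ squares.

\section{Sum-of-Squares certificates and their length}

Let $N=\set{1,\dots,n}$. We identify two polynomials in $x$ if they agree on $\set{0,1}^n$. Every function on $\set{0,1}^n$ is a unique combination of the monomials $x^S=\prod_{i\in S}x_i$, $S\subseteq N$, and its degree is the degree of this combination. We write $\R[x]_t$ and $\C[x]_t$ for the real and the complex functions of degree at most $t$. Both spaces are $\set{0}$ when $t<0$.

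\begin{definition}
The \emph{length of $f$ at level $t$}, denoted by $L_t(f)$, is the least $K$ such that $f=p_1^2+\dots+p_K^2$ with $p_1,\dots,p_K\in\R[x]_t$. If there is no such $K$, then $L_t(f)=\infty$.
\end{definition}

Let $v(x)$ be the vector of monomials of degree at most $t$. In its certificate form, level $t$ of the hierarchy is the program
\begin{equation}\label{eq:sdp}
\max\set{\lambda~:~f(x)-\lambda=v(x)^\top Q\,v(x)\ \ \forall x\in\set{0,1}^n,\ \ Q\succeq0},
\end{equation}
and $L_t(f-\lambda)$ is the least rank of a matrix $Q$ that is feasible for the value $\lambda$. By taking real and imaginary parts, $L_t(f)\le2$ holds if and only if $f=|p|^2$ for some $p\in\C[x]_t$.

For $S\subseteq N$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $\chi=\chi_N$. The functions $\chi_S$ are pairwise orthogonal, those with $|S|\le t$ span $\C[x]_t$, and $\chi\chi_S=\chi_{N\setminus S}$. This gives the standard test
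\begin{equation}\label{eq:test}
p\in\C[x]_t\quad\Longleftrightarrow\quad\sum_{x\in\set{0,1}^n}\chi(x)p(x)\overline{h(x)}=0\quad\forall h\in\C[x]_{n-t-1}.
\end{equation}
In particular, $\sum_x\chi(x)p(x)=0$ exactly when $\deg p\le n-1$. These are the Cayley--Bacharach relations of the hypercube; see~\cite{BGP16} for an earlier use of Cayley--Bacharach duality for sums of squares on finite sets.

\subsection{Using a unitary matrix to choose phases}

If $f=|p|^2$, then the modulus of $p$ is prescribed at every vertex and only its phase can be chosen. We obtain the phases from the following theorem.

\begin{theorem}[{\cite[Lemma~1 and Theorem~2]{IW15}}]\label{thm:IW}
For every unitary matrix $W\in\C^{M\times M}$ there is a vector $z\in\C^M$ such that
$$
|z_i|=|(Wz)_i|=1\qquad\forall i\in\set{1,\dots,M}.
$$
\end{theorem}

Idel and Wolf derive this from the fact that no Hamiltonian isotopy of complex projective space moves the Clifford torus off itself. That fact is due to Biran, Entov and Polterovich~\cite{BEP04} and to Cho~\cite{Cho04}. We need only the statement above.

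\section{Two squares for unconstrained BPOPs}

In this section we prove our main result. We do not assume that $f$ is nonnegative, since the proof does not need it.

\begin{theorem}\label{thm:main}
Let $f\in\R[x]_r$ and $t=\lceil\frac{n+r-1}{2}\rceil$. There are $p_1,p_2\in\R[x]_t$ such that
$$
|f(x)|=p_1(x)^2+p_2(x)^2\qquad\forall x\in\set{0,1}^n.
$$
\end{theorem}

Applied to $f-\min f$, the theorem shows that~\eqref{eq:sdp} is exact at level $t$ and has an optimal solution of rank at most two. For $n=2m+1$ and $r=2d$ with $1\le d\le m$ we have $t=m+d$, and \cite[Theorem~2]{KLM16} gives $L_{t-1}(f_d)=\infty$. For these parameters, the worst-case degree is therefore the same with two squares as with arbitrarily many.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sect:proof_main}

\paragraph*{The polynomials $f_d$.}
We first look at the extremal examples, to see how little freedom there is. The polynomial $f_d$ vanishes exactly when $m-d+1\le\|x\|_1\le m+d$. A function $p$ with $|p|^2=f_d$ is thus given by $2\sum_{k\le m-d}\binom nk$ phases. By~\eqref{eq:test}, the condition $\deg p\le m+d$ consists of $\sum_{k\le m-d}\binom nk$ complex equations. So there are exactly as many real equations as unknowns. Such a count does not guarantee a real solution. The next lemma identifies the structure that does.

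\paragraph*{Arbitrary polynomials.}
If a signed measure annihilates $|h|^2$ for all $h$ in a linear space, then it has a ``square root'' that annihilates the space itself.

\begin{lemma}\label{lem:root}
Let $X$ be a finite set, let $\mu:X\to\R$, and let $H$ be a complex linear space of functions on $X$ such that
\begin{equation}\label{eq:isotropic}
\sum_{x\in X}\mu(x)|h(x)|^2=0\qquad\forall h\in H.
\end{equation}
Then there is a function $\nu:X\to\C$ such that $|\nu|^2=|\mu|$ and $\sum_{x\in X}\nu(x)\overline{h(x)}=0$ for all $h\in H$.
\end{lemma}

\begin{proof}
Give $\C^X$ the inner product $\langle a,b\rangle=\sum_x a_x\overline{b_x}$. Let $X_+$ and $X_-$ be the sets on which $\mu$ is positive and negative, respectively. For $h\in H$, let $h_+\in\C^X$ be equal to $\sqrt{|\mu|}\,h$ on $X_+$ and to zero elsewhere. Define $h_-\in\C^X$ in the same way from $X_-$.

Condition~\eqref{eq:isotropic} says that $\|h_+\|=\|h_-\|$ for all $h\in H$. In particular, $h_+=0$ implies $h_-=0$. Hence $h_+\mapsto h_-$ is a well-defined linear isometry from one subspace of $\C^X$ onto another. The orthogonal complements of these subspaces have equal dimension, so the isometry extends to a unitary map $W$ of $\C^X$.

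Let $z$ be the vector that Theorem~\ref{thm:IW} provides for $W$, and put
$$
\nu(x)=\begin{cases}
\sqrt{|\mu(x)|}\;z_x&\text{if }x\in X_+,\\
-\sqrt{|\mu(x)|}\;(Wz)_x&\text{if }x\in X_-,\\
0&\text{otherwise.}
\end{cases}
$$
All entries of $z$ and of $Wz$ have modulus one, so $|\nu|^2=|\mu|$. For every $h\in H$,
$$
\sum_{x\in X}\nu(x)\overline{h(x)}=\langle z,h_+\rangle-\langle Wz,h_-\rangle=\langle z,h_+\rangle-\langle Wz,Wh_+\rangle=0,
$$
because $W$ is unitary.
\end{proof}

We now prove the theorem. If $t\ge n$ we take $p_1=\sqrt{|f|}$ and $p_2=0$. Otherwise let $s=n-t-1\ge0$. Since $2t\ge n+r-1$, we have
$$
r+2s=r+2n-2t-2\le n-1.
$$
Thus $f|h|^2$ has degree at most $n-1$ for every $h\in\C[x]_s$, and~\eqref{eq:test} gives
$$
\sum_{x\in\set{0,1}^n}\chi(x)f(x)|h(x)|^2=0.
$$
We apply Lemma~\ref{lem:root} with $X=\set{0,1}^n$, $\mu=\chi f$ and $H=\C[x]_s$, and we set $p=\chi\nu$. Then $|p|^2=|f|$, and $\sum_x\chi(x)p(x)\overline{h(x)}=0$ for all $h\in\C[x]_s$. By~\eqref{eq:test}, $p$ has degree at most $t$. Its real and imaginary parts are the required polynomials $p_1$ and $p_2$.\qed

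\subsection{Even polynomials and \textsc{MaxCut}}

For polynomials that are invariant under complementing all variables, \cite{FSP16,STKI17} give a slightly better degree bound. That bound also holds with two squares.

\begin{corollary}\label{cor:even}
Let $n\ge2$, and let $f\in\R[x]_r$ satisfy $f(\mathbf 1-x)=f(x)$. Then $L_t(|f|)\le2$ for $t=\lceil\frac{n+r-2}{2}\rceil$. In particular, if $\mathrm{cut}(x)$ is the cut function of a weighted graph on $n$ vertices, then $\max_y\mathrm{cut}(y)-\mathrm{cut}(x)$ is a sum of two squares of polynomials of degree at most $\lceil n/2\rceil$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} in $n-1$ variables gives $|f(x_1,\dots,x_{n-1},0)|=|p|^2$, where $p$ is a combination of the $\chi_S$ with $S\subseteq N\setminus\set{n}$ and $|S|\le t$. Whenever $|S|\not\equiv t\pmod2$, replace $\chi_S$ by $\chi_{S\cup\set{n}}$. The resulting function $\tilde p$ has degree at most $t$, agrees with $p$ when $x_n=0$, and satisfies $\tilde p(\mathbf 1-x)=(-1)^t\tilde p(x)$. So $|\tilde p|^2$ and $|f|$ are both invariant under complementation, and they agree when $x_n=0$. Hence they agree everywhere.
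\end{proof}

\section{Lower bounds on the number of squares}

One might suspect that on the hypercube any certificate can be shortened at little cost in the degree. The next theorem shows that this is not so. Its first two parts use the positive linear polynomial
\begin{equation}\label{eq:g}
g(x)=\pi+\sum_{i=1}^n2^{i-1}x_i,
\end{equation}
in which $\pi$ could be replaced by any positive transcendental number.

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item[(a)] $L_{n-1}(g)\ge2$.
\item[(b)] Let $t\ge1$ and $n\ge3t+2$. For all sufficiently small $\eps>0$, the quadratic polynomial
$$f(x)=(\|x\|_1-t-1)^2+\eps g(x)$$
satisfies $L_1(f)<\infty$ and $L_t(f)\ge3$.
\item[(c)] Let $1\le d\le t\le n/3$ and $j=\lfloor\frac{n}{3t}\rfloor$. There is a polynomial $f$ with $L_d(f)<\infty$ and $L_t(f)\ge\left(\frac{j}{2d}\right)^d$. For $d=1$ there is one with $L_1(f)=L_t(f)=j$.
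\item[(d)] Let $n/2\le t\le n$. There is a polynomial $f$ with $2^{(n-t)/4-4}\le L_t(f)<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with two standard facts. Independence of square roots has been used in a similar way to bound the square root rank of a matrix~\cite{LW14}, and the dimension count is as in~\cite{CLR95}.

\begin{lemma}\label{lem:kummer}
For each $x\in\set{0,1}^n$ let $\sigma(x)$ be one of the two square roots of $g(x)$. No nonzero multilinear polynomial with rational coefficients vanishes at the point $(\sigma(x))_{x\in\set{0,1}^n}$.
\end{lemma}

\begin{proof}
The values of $g$ are $\pi,\pi+1,\dots,\pi+2^n-1$. They are distinct monic irreducible elements of the polynomial ring $\Q[\pi]$, so no nonempty product of distinct values is a square in $\Q(\pi)$. By Kummer theory~\cite[Chapter~VI, \S8]{Lang02}, adjoining all the $\sigma(x)$ to $\Q(\pi)$ gives an extension of degree $2^{2^n}$. The $2^{2^n}$ products $\prod_{x\in Y}\sigma(x)$, $Y\subseteq\set{0,1}^n$, span this extension, so they are linearly independent.
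\end{proof}

\begin{lemma}\label{lem:count}
Let $E\neq\set{0}$ be a finite-dimensional space of real functions, and let $E'$ be the span of the products of two elements of $E$. Some sum of squares of elements of $E$ is not a sum of fewer than $\dim E'/\dim E$ such squares.
\end{lemma}

\begin{proof}
The sums of squares form a convex cone. It spans $E'$ because $4pq=(p+q)^2-(p-q)^2$, so it has interior points. If $K\dim E<\dim E'$, the image of the map $(p_1,\dots,p_K)\mapsto\sum_kp_k^2$ has measure zero in $E'$.
\end{proof}

Parts (b) and (c) use the following setting. Let $t,c,b$ be positive integers with
\begin{equation}\label{eq:parameters}
t\le c\qquad\text{and}\qquad b\ge c+2t.
\end{equation}
Suppose that the variables are partitioned into blocks $B_1,\dots,B_j$ of size $b$, and put
$$
\ell_i(x)=\sum_{a\in B_i}x_a-c,\qquad Z=\set{x\in\set{0,1}^{jb}:\ell_1(x)=\dots=\ell_j(x)=0}.
$$
For a vector $\alpha$ of $j$ nonnegative integers we write $\ell^\alpha=\prod_i\ell_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. The next two lemmas say that, in low degree, the $\ell_i$ behave like independent real variables. The first is well known for one block (compare~\cite{LPWY16}), and we prove it in the appendix.

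\begin{lemma}\label{lem:division}
Assume~\eqref{eq:parameters} and let $0\le e\le t$.
\begin{enumerate}
\item[(i)] If $j=1$, the monomials of degree exactly $e$ are linearly independent on $Z$. Every $p\in\R[x]_e$ equals $w+\ell_1u$, where $w$ is a combination of these monomials and $u\in\R[x]_{e-1}$.
\item[(ii)] For any $j$, if $p\in\R[x]_e$ vanishes on $Z$, then $p=\sum_i\ell_iq_i$ with $q_i\in\R[x]_{e-1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:initial}
Assume~\eqref{eq:parameters} and let $0\le e\le2t$. If $\sum_{|\alpha|=e}\ell^\alpha q_\alpha=0$ on the hypercube, with all $q_\alpha\in\R[x]_{2t-e}$, then every $q_\alpha$ vanishes on $Z$.
\end{lemma}

\begin{proof}
We use the symmetrization of Minsky and Papert~\cite{MP69}. Fix $\xi\in Z$. For $y\in\set{0,\dots,b-c}^j$, consider the points obtained from $\xi$ by changing $y_i$ of the $b-c$ zeros in block $B_i$ into ones, for every $i$. Let $Q_\alpha(y)$ be the average of $q_\alpha$ over these points. A monomial that involves $e_i$ of the zero coordinates of $\xi$ in block $B_i$ has average $\prod_i\fallfac{y_i}{e_i}/\fallfac{(b-c)}{e_i}$. Hence $Q_\alpha$ is given by a polynomial in $y$ of degree at most $2t-e$, and $Q_\alpha(0)=q_\alpha(\xi)$.

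At all of these points $\ell_i=y_i$. So the polynomial $\sum_\alpha y^\alpha Q_\alpha(y)$ vanishes on $\set{0,\dots,b-c}^j$. Its degree is at most $2t\le b-c$, so it is the zero polynomial. Its homogeneous part of degree $e$ is $\sum_\alpha q_\alpha(\xi)y^\alpha$, and the claim follows.
\end{proof}

Both lemmas extend to complex functions, by taking real and imaginary parts. We need one more fact about a single block, which is also proved in the appendix.

\begin{lemma}\label{lem:bases}
Let $t\ge1$, $n\ge3t+2$ and $Z=\set{x\in\set{0,1}^n:\|x\|_1=t+1}$. Let $M$ be the matrix with entries $\xi^S$, whose rows are indexed by $\xi\in Z$ and whose columns are indexed by the $t$-subsets $S$ of $N$. There are disjoint sets of rows $A,B\subseteq Z$ for which the submatrices $M_A$ and $M_B$ are square and invertible.
\end{lemma}

\paragraph*{Part (a): one square.}
Suppose that $g=p^2$ with $p\in\R[x]_{n-1}$. Each value $p(x)$ is a square root of $g(x)$, and $\sum_x\chi(x)p(x)=0$ by~\eqref{eq:test}. This contradicts Lemma~\ref{lem:kummer}.

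\paragraph*{Part (b): two squares.}
Since $x_i=x_i^2$, we have $L_1(f)\le n+2$. For the lower bound we take $j=1$, $b=n$ and $c=t+1$, so that~\eqref{eq:parameters} holds, and we write $\ell=\ell_1$. The idea is that, as $\eps\to0$, the term $\ell^2$ uses up one of the two squares and leaves only one for $g$.

First observe that multiplication by $\ell$ is injective on $\C[x]_{2t-1}$. Indeed, if $\ell q=0$, then $q$ vanishes outside $Z$, and it vanishes on $Z$ by Lemma~\ref{lem:initial} with $e=1$.

Suppose that $\ell^2+\eps g=|p_\eps|^2$ with $p_\eps\in\C[x]_t$, for a sequence of positive $\eps$ tending to zero. By Lemma~\ref{lem:division}(i) we can write
$$
p_\eps=\sqrt\eps\,w_\eps+\ell u_\eps,
$$
where $w_\eps$ is a combination of monomials of degree $t$ and $u_\eps\in\C[x]_{t-1}$. On $Z$ we have $|w_\eps|^2=g$. The monomials are independent on $Z$, so the sequence $w_\eps$ is bounded. The sequence $p_\eps$ is bounded, hence so is $\ell u_\eps$, and by injectivity so is $u_\eps$. After passing to a subsequence, $w_\eps\to w$ and $u_\eps\to u$.

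Expanding $|p_\eps|^2=\ell^2+\eps g$ and dividing by $\sqrt\eps$ gives
$$
\ell R_\eps=\sqrt\eps\,(g-|w_\eps|^2),\qquad\text{where}\quad R_\eps=2\re(\overline{u_\eps}w_\eps)+\frac{\ell\,(|u_\eps|^2-1)}{\sqrt\eps}\in\R[x]_{2t-1}.
$$
Thus $\ell R_\eps\to0$, and by injectivity $R_\eps\to0$. Restricting to $Z$, we obtain $\re(\overline uw)=0$ on $Z$. From $\sqrt\eps R_\eps\to0$ we obtain $\ell(|u|^2-1)=0$, so $|u|=1$ everywhere, again by injectivity. Since $|w|^2=g$ on $Z$, we conclude that
\begin{equation}\label{eq:one_square}
w(\xi)=\ii\,\sigma(\xi)u(\xi)\qquad\forall\xi\in Z,
\end{equation}
where each $\sigma(\xi)$ is a real square root of $g(\xi)$.

Let $M$, $A$ and $B$ be as in Lemma~\ref{lem:bases}. By Lemma~\ref{lem:division}(i), the restrictions of $u$ and $\ii w$ to $Z$ are $M\beta$ and $M\gamma$ for some complex vectors $\beta$ and $\gamma$. Here $\beta\ne0$, because $|u|=1$. Let $\Lambda_A$ and $\Lambda_B$ be the diagonal matrices of the values of $\sigma$ on $A$ and on $B$. Equation~\eqref{eq:one_square} says that $\sigma u+\ii w=0$ on $Z$, and therefore
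$$
\begin{pmatrix}\Lambda_AM_A&M_A\\ \Lambda_BM_B&M_B\end{pmatrix}\begin{pmatrix}\beta\\ \gamma\end{pmatrix}=0.
$$
So this square matrix has determinant zero. Each $\sigma(\xi)$ occurs in at most one row, so the determinant is a multilinear polynomial in the $\sigma(\xi)$ with integer coefficients. It is not the zero polynomial, since for $\Lambda_A=I$ and $\Lambda_B=0$ it equals $\det M_A\det M_B\ne0$. This contradicts Lemma~\ref{lem:kummer}.

\paragraph*{Part (c): many squares at low levels.}
Take $j$ blocks of size $b=3t$, and let $c=t$. Our polynomial will not depend on the remaining variables. They can be set to zero in any representation, so we may assume that $n=jb$. Let $F(y_1,\dots,y_j)$ be a sum of squares of real forms of degree $d$, and put $f=F(\ell_1,\dots,\ell_j)$. Then $L_d(f)<\infty$.

We claim that if $f=\sum_{k=1}^Kp_k^2$ with $p_k\in\R[x]_t$, then $F$ is a sum of $K$ squares of forms of degree $d$. The argument passes to terms of lowest order, as is usual for sums of squares in local rings~\cite{CDLR82}. We show by induction on $e=0,\dots,d$ that
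\begin{equation}\label{eq:order}
p_k=\sum_{|\alpha|=e}\ell^\alpha q_{k,\alpha}\qquad\text{with }q_{k,\alpha}\in\R[x]_{t-e}.
\end{equation}
This is trivial for $e=0$. Assume that it holds for some $e\le d$. Write $F(y)=\sum_{|\gamma|=2e}y^\gamma F_\gamma(y)$, where the $F_\gamma$ are forms of degree $2d-2e$. Then
$$
\sum_{|\gamma|=2e}\ell^\gamma\Bigg(\sum_{k=1}^K\sum_{\alpha+\beta=\gamma}q_{k,\alpha}q_{k,\beta}-F_\gamma(\ell_1,\dots,\ell_j)\Bigg)=0.
$$
Each bracket has degree at most $2t-2e$, so it vanishes on $Z$ by Lemma~\ref{lem:initial}. For every $\xi\in Z$ this gives the following identity of forms in $y$:
$$
\sum_{k=1}^K\Bigg(\sum_{|\alpha|=e}q_{k,\alpha}(\xi)y^\alpha\Bigg)^2=\sum_{|\gamma|=2e}F_\gamma(0)y^\gamma=\begin{cases}0&\text{if }e<d,\\F(y)&\text{if }e=d.\end{cases}
$$
If $e<d$, then every $q_{k,\alpha}$ vanishes on $Z$, and Lemma~\ref{lem:division}(ii) yields~\eqref{eq:order} for $e+1$. If $e=d$, the identity proves the claim.

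By Lemma~\ref{lem:count}, we can choose $F$ so that it needs at least
$$
\binom{j+2d-1}{2d}\Big/\binom{j+d-1}{d}=\prod_{i=1}^d\frac{j+d-1+i}{d+i}\ge\left(\frac j{2d}\right)^d
$$
squares. For $d=1$ we take $F=y_1^2+\dots+y_j^2$. This form has rank $j$, so it needs exactly $j$ squares.

\paragraph*{Part (d): polynomials of high degree.}
Let $a=\lfloor(n-t)/3\rfloor$ and $n'=n-t+a$. Then $n'\le n$ and $4a\le n'\le4a+2$. Let $E$ be the space of real functions of degree at most $a$ in $x_1,\dots,x_{n'}$. The products of two elements of $E$ span the space $E'$ of functions of degree at most $2a$ in these variables. We have $\dim E'\ge\sum_{i\le2a}\binom{4a}{i}\ge2^{4a-1}$. Since $a\le n'/4$ and the binary entropy of $1/4$ is less than $13/16$, we also have $\dim E\le2^{13n'/16}$. By Lemma~\ref{lem:count}, some sum $F$ of squares of elements of $E$ needs at least
$$
2^{4a-1-\frac{13}{16}(4a+2)}=2^{\frac{3a}{4}-\frac{21}{8}}\ge2^{\frac{n-t}{4}-4}
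$$
such squares.

Put $f=x_{n'+1}\cdots x_nF$. The monomial in front is its own square and has degree $t-a$, so $L_t(f)<\infty$. Suppose that $f=\sum_{k=1}^Kp_k^2$ with $p_k\in\R[x]_t$. Each $p_k$ vanishes whenever one of $x_{n'+1},\dots,x_n$ is zero. Hence $p_k=x_{n'+1}\cdots x_nq_k$ with $q_k\in E$, and $F=\sum_{k=1}^Kq_k^2$. This gives the required bound on $K$ and completes the proof of Theorem~\ref{thm:lower}.\qed

\bigskip
\textbf{Open questions.}
For a sum of squares of linear polynomials, the worst-case degree of a representation with two squares lies between $\lfloor(n+1)/3\rfloor$ and $\lfloor n/2\rfloor+1$, by Theorems~\ref{thm:main} and~\ref{thm:lower}(b). We do not know the right constant, nor whether nonnegative linear polynomials already need degree $\Omega(n)$. It would also be interesting to compute the two squares of Theorem~\ref{thm:main}, up to a prescribed error, in time polynomial in $2^n$.

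\appendix
\section*{Appendix}

\section{Deferred proofs}

Both proofs use Gottlieb's theorem~\cite{Gottlieb66}: if $e\le c\le b-e$, then the inclusion matrix between the $e$-subsets and the $c$-subsets of a set of size $b$ has rank $\binom be$ over $\Q$.

\begin{proof}[Proof of Lemma~\ref{lem:division}]
(i) By~\eqref{eq:parameters} we have $e\le c\le b-e$, so the independence is Gottlieb's theorem. For $|S|<e$ we have
$$
(c-|S|)\,x^S=\sum_{a\notin S}x^{S\cup\set{a}}-\ell_1x^S,
$$
where $c-|S|>0$. Applying this identity repeatedly raises every monomial of $p$ to degree $e$, modulo $\ell_1\R[x]_{e-1}$.

(ii) For $j=1$ this follows from (i): if $p$ vanishes on $Z$, then so does $w$, and hence $w=0$.

In general $Z=Z_1\times\dots\times Z_j$, where $Z_i$ is the zero set of $\ell_i$ in the variables of $B_i$. By extending bases one degree at a time, choose a family $\mathcal H_i$ of polynomials of degree at most $t$ in these variables with the following property. For every $e'\le t$, the members of degree at most $e'$ restrict to a basis of the space of functions on $Z_i$ that are given by polynomials of degree at most $e'$.

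By the case $j=1$, a monomial of degree $e'\le t$ in block $B_i$ is a combination of members of $\mathcal H_i$ of degree at most $e'$, plus $\ell_i$ times a polynomial of degree at most $e'-1$. Multiplying these expressions over the blocks, we see that every $p\in\R[x]_e$ has the form $w+\sum_i\ell_iq_i$. Here $q_i\in\R[x]_{e-1}$, and $w$ is a combination of products $h_1\cdots h_j$ with $h_i\in\mathcal H_i$. These products are linearly independent on $Z_1\times\dots\times Z_j$. So if $p$ vanishes on $Z$, then $w=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bases}]
By Gottlieb's theorem, $M$ has full column rank $D=\binom nt$. Moreover,
$$
|Z|=\binom n{t+1}=\frac{n-t}{t+1}\,D\ge2D.
$$
For $Y\subseteq Z$ let $\rk Y$ be the rank of the corresponding rows. By the base packing theorem of Edmonds~\cite{Edmonds65}, the rows contain two disjoint bases if and only if $|Z\setminus Y|\ge2(D-\rk Y)$ for all $Y\subseteq Z$.

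Take any set of rows that forms a basis, and apply a uniformly random permutation of the variables. The image is again a basis, so it contains at most $\rk Y$ elements of $Y$. The permutations act transitively on $Z$, so on average it contains $D|Y|/|Z|$ elements of $Y$. Hence $\rk Y\ge D|Y|/|Z|$, and
$$
2(D-\rk Y)\le\frac{2D}{|Z|}\,|Z\setminus Y|\le|Z\setminus Y|,
$$
which is the required condition.
\end{proof}

\end{document}
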